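\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\simi}{sim}
\newcommand{\one}{\mathbf{1}}

\title{Local Search for Hierarchical Clustering Is PSPACE-Complete,\\ Even from a Random Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local search that improves a hierarchical clustering by interchanging nearby subtrees, under Dasgupta's cost or, equivalently, the revenue of Moseley and Wang. Jowhari (2024) showed that average link finds a local optimum of this search in polynomial time. He proposed running the search from a random tree or as a post-processing step, and asked how fast it converges.

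Our main result is that predicting the outcome of the search is PSPACE-complete, and that the hardness holds for every rule of choosing the moves. It is PSPACE-hard to approximate the final cost within a factor $o(\sqrt n)$, or the final revenue within a factor $2-\varepsilon$. Computing a reachable local optimum remains PSPACE-hard when the initial tree is uniformly random.

We also settle two natural special cases. If the similarities are independent Gaussians, then with high probability there is an initial tree from which every execution takes $2^{n^{\Omega(1)}}$ steps, so the smoothed complexity is not polynomial. For $0,1$ similarities, the worst-case number of steps is $\Theta(n^3)$ for every rule.
\end{abstract}

\section{Introduction}

A hierarchical clustering of $n$ points, or an \emph{HC tree}, is an unordered rooted binary tree whose leaves are the points. We identify a node with its \emph{cluster}, the set of leaves below it. The input is a symmetric similarity function $w$ on pairs of points. Let $T_{i,j}$ be the smallest cluster of $T$ that contains $i$ and $j$. The cost of Dasgupta \cite{Das16} and the revenue of Moseley and Wang \cite{MW17} are
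\[
\cost(T)=\sum_{i<j}w(i,j)\,|T_{i,j}|,\qquad \rev(T)=n\sum_{i<j}w(i,j)-\cost(T).
\]
For disjoint sets $A$ and $B$ we write $w(A,B)=\sum_{i\in A,j\in B}w(i,j)$ and $\simi(A,B)=w(A,B)/(|A||B|)$.

\subsection{Local search with interchanges}

Take a node with children $A,B$ and sibling $C$. An \emph{interchange} at this node replaces the subtree $((A,B),C)$ by $((A,C),B)$ or by $((B,C),A)$.

\begin{definition}
An interchange is \emph{profitable} if it strictly increases the revenue. A tree without a profitable interchange is \emph{locally optimal}. A \emph{run} is a sequence of profitable interchanges. It is \emph{complete} if it ends in a locally optimal tree.
\end{definition}

The move to $((A,C),B)$ changes the revenue by $|B|w(A,C)-|C|w(A,B)$. Dividing by $|A||B||C|$ gives the following test.

\begin{observation}\label{obs:test}
The move from $((A,B),C)$ to $((A,C),B)$ is profitable if and only if $\simi(A,C)>\simi(A,B)$.
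\end{observation}

In particular, $w$ and $\alpha w+\beta$ have the same runs when $\alpha>0$. We therefore allow negative similarities, except in Section~\ref{sec:gap}, where the value of the objective matters.

Jowhari \cite{Jow24} proved that for nonnegative $w$ every locally optimal tree has revenue at least $\frac{n-2}{3}\sum_{i<j}w(i,j)$. He also related the search to the average link algorithm, which repeatedly merges the two clusters with the largest value of $\simi$.

\begin{fact}[\cite{Jow24}]\label{fact:AL}
The average link tree is locally optimal.
\end{fact}

The reason is that the sibling of $A\cup B$ is a union of clusters that were present when $A$ and $B$ were merged. Each of these has similarity at most $\simi(A,B)$ to $A$ and to $B$.

\subsection{The convergence problem}

Jowhari suggests two ways to use the search: starting from a random tree, and post-processing the tree of another method. He asks whether the greedy or the random choice of moves converges in polynomial time. For $0,1$ similarities he asks whether the greedy search can need $\Omega(n^3)$, or even $\Omega(n^2)$, steps.

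Fact~\ref{fact:AL} makes this problem unusual. Lower bounds for local search are normally derived from PLS-completeness, but here a local optimum can be found in polynomial time. Even if some runs are long, one might hope to jump to the end of a run, to stop early at little loss, or to be saved by randomness in the start or in the data. We show that each of these hopes fails.

\paragraph{Our contributions.}
All of our results concern \emph{every} complete run from the given tree. They therefore cover the greedy rule, the random rule and any other rule.

Our main construction makes the search evaluate a quantified Boolean formula. From it we deduce that the quality of the final tree is PSPACE-hard to predict: in one case all complete runs end with cost $O(n^{3/2})$ and asymptotically optimal revenue, and in the other they all end with cost $\Omega(n^2)$ and half that revenue (Theorem~\ref{thm:gap}). On related instances, a search that is stopped after fewer than $2^{c\sqrt n}$ steps, for a constant $c>0$, loses the same factors against a search that is allowed to finish. For a deterministic rule that works in polynomial space, the final tree can be computed in polynomial space by simulation, so the prediction problem is PSPACE-complete.

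Next we consider random starts. For any fixed $\varepsilon>0$, there are instances on which the search evaluates a given formula from all but an $\varepsilon$ fraction of the initial trees. There are also instances on which it needs $2^{\Omega(n)}$ steps from all but an $\varepsilon$ fraction of them (Theorem~\ref{thm:start}).

We then show that slow convergence does not need designed data. With high probability, a matrix of independent Gaussian similarities admits an initial tree from which all complete runs have $2^{n^{\Omega(1)}}$ steps (Theorem~\ref{thm:gauss}). Finally, the trivial bound $O(n^3)$ for $0,1$ similarities is tight (Theorem~\ref{thm:cubic}). Together these results answer all the convergence questions of \cite{Jow24}.

\subsection{Related Works}

Kauchak and Dasgupta \cite{KD03} used hill climbing for a hierarchical $k$-means objective. Arslan and Koditschek \cite{AK14} studied interchanges driven by a linkage function. For average linkage their local condition is the one in Observation~\ref{obs:test}, and they proved that their procedure terminates. Moulton, Spillner and Wu \cite{MSW18} proved that a related search recovers the correct tree on ultrametric inputs.

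The complexity theory of local search is due to Johnson, Papadimitriou and Yannakakis \cite{JPY88}. The tight reductions of Sch\"affer and Yannakakis \cite{SY91} give exponential bounds for all rules, and PSPACE-hardness of the outcome, for many PLS-complete problems. For problems that are solvable in polynomial time, direct constructions are needed. Fearnley and Savani \cite{FS15} proved that the outcome of the simplex method with Dantzig's rule is PSPACE-hard. Heimann, Hoang and Hougardy \cite{HHH26} proved an exponential bound for all rules for constraint problems on a path.

Two ideas that we use come from earlier work. The first is to let each new gadget repeat the whole computation of the previous ones, as in the Max-Cut examples of Monien and Tscheuschner \cite{MT10} and of Michel and Scott \cite{MS23}. The second is that sums of random weights can be tuned to exponential precision. Michel and Scott used this to show that \emph{some} executions of 3-FLIP are superpolynomially long in the smoothed model of Spielman and Teng \cite{ST04}. In contrast, every execution of the ordinary FLIP algorithm on a complete graph with perturbed weights is polynomial with high probability \cite{ABPW17}.

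\section{Priority systems}

Our constructions live on caterpillar trees. There the search becomes a sorting process in which the comparison of two neighbors depends on what lies below them. We write $[\cdot]$ for the indicator of a statement, $\one_A$ for the indicator function of a set or an element, and $d(U)=\sum_{v\in U}d(v)$.

\begin{definition}
A \emph{priority system} consists of a set $G$ of \emph{tokens} and integers $a(v)$ and $b(u,v)=b(v,u)$. The \emph{priority} of $v$ in the \emph{context} $S\subseteq G\setminus\{v\}$ is
\[
P(v\mid S)=a(v)+\sum_{u\in S}b(u,v).
\]
A state is a linear order of $G$, listed from bottom to top. Suppose $v$ is directly above $u$ and $S$ is the set of tokens below both. The swap in which $v$ \emph{passes} $u$ is \emph{legal} if $P(v\mid S)\ge P(u\mid S)$, and \emph{profitable} if the inequality is strict. An order with no profitable swap is \emph{stuck}.
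\end{definition}

Thus tokens of high priority sink. We analyze legal swaps because this makes the main construction robust to small perturbations. Throughout, $\Delta$ denotes a positive integer with $|P(v\mid S)|<\Delta$ for all $v$ and $S$. Note that $|b(u,v)|<2\Delta$.

We may also impose \emph{constraints} $u\prec v$ that hold in the initial order and forbid $v$ to pass $u$. A forbidden swap is neither legal nor profitable.

\begin{observation}\label{obs:prec}
Constraints can be eliminated without changing the legal or the profitable swaps in any order that respects them.
\end{observation}

\begin{proof}
For each constraint $u\prec v$, add $2\Delta$ to $b(u,v)$ and subtract $2\Delta$ from $a(v)$. Compare two neighbors in an order that respects the constraints. The priority of the lower one is unchanged. The priority of the upper one drops by $2\Delta$ if the swap is forbidden, and is unchanged otherwise.
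\end{proof}

To turn a system with $N$ tokens and no constraints into a clustering instance, add a point $o$, the \emph{anchor}, and put
\begin{equation}\label{eq:anchor}
w(u,v)=b(u,v),\qquad w(o,v)=4\Delta N+a(v)\qquad(u,v\in G).
\end{equation}
The \emph{blocks} of an HC tree are the clusters that hang off the path from $o$ to the root, listed from $o$ upward. A tree whose blocks are singletons is the same thing as an order of $G$.

\begin{lemma}\label{lem:anchor}
For the instance \eqref{eq:anchor}, an interchange that changes the list of blocks does one of the following.
\begin{itemize}
\item It merges two consecutive blocks. This strictly decreases the revenue.
\item It splits a block into two consecutive blocks. This is always profitable, so the blocks of a locally optimal tree are singletons.
\item It swaps two consecutive blocks. The gain has the sign of the average of $P(\cdot\mid S)$ over the upper block minus its average over the lower block, where $S$ is the set of tokens below both.
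\end{itemize}
\end{lemma}

\begin{proof}
An interchange at an ancestor of $o$ is a merge or a swap. One at the root of a block is a split. All others take place inside a block. For disjoint sets of tokens $S$ and $A$,
\[
\simi(S\cup\{o\},A)=\frac{1}{|S|+1}\Big(4\Delta N+\frac1{|A|}\sum_{v\in A}P(v\mid S)\Big)>3\Delta ,
\]
whereas two sets of tokens have similarity less than $2\Delta$. Now apply Observation~\ref{obs:test}.
\end{proof}

Our basic tool is a train of new tokens $z_1,\dots,z_r$, called \emph{drivers}, which start above $G$ in this order. It is specified by \emph{fields} $\varphi_0,\dots,\varphi_r:G\to\mathbb Z$ and integers $c_1,\dots,c_r$. Let $d_j=\varphi_{j-1}-\varphi_j$. We add $\varphi_0(v)$ to $a(v)$ and set
\[
a(z_j)=c_j+d_j(G),\qquad b(z_j,v)=-d_j(v),\qquad b(z_i,z_j)=0 .
\]
\emph{Zone $j$} is the set of tokens of $G$ that have exactly $j$ drivers below them. The next statement follows by substitution. In it, $P$ refers to the original system.

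\begin{observation}\label{obs:driver}
Suppose the drivers are in their original order. Within zone $j$, tokens are compared by $P(v\mid S\cap G)+\varphi_j(v)$. The priority of $z_j$ is $c_j+d_j(G\setminus S)$. If $z_j$ and $v\in G$ are neighbors and $U$ is the set of tokens of $G$ above both, then the priority of $z_j$ exceeds that of $v$ by the \emph{margin}
\[
\mu_j(v,U)=c_j+d_j(U)-\varphi_j(v)-P\big(v\mid G\setminus(U\cup\{v\})\big).
\]
\end{observation}

\section{Local search evaluates quantified formulas}

\begin{definition}
A \emph{machine} is a priority system with constraints, an initial order $\pi$, an integer $\Lambda$, and three special tokens: the \emph{flags} $f_0,f_1$ and the \emph{lid} $\ell$. The lid is the top token of $\pi$ and has priority $\Lambda$ in all contexts. All other priorities have absolute value at most $\Lambda-2$. The machine \emph{returns} $e\in\{0,1\}$ \emph{with delay} $t$ if every sequence of legal swaps from $\pi$ satisfies the following.
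\begin{itemize}
\item[(M1)] No token other than $f_e$ is ever above the lid.
\item[(M2)] The flag $f_e$ is not above the lid until at least $t$ swaps have been made.
\item[(M3)] If the sequence ends in a stuck order, then $f_e$ is above the lid.
\end{itemize}
\end{definition}

A token that gets above the lid stays there. We first evaluate a formula without quantifiers.

\begin{lemma}\label{lem:base}
Let $F$ be a 3-CNF formula with $m\ge1$ clauses. For each assignment $x$ there is a machine with $2m+4$ tokens that returns $F(x)$ with delay $1$. Only the numbers $a(v)$ depend on $x$, and they are affine functions of $x$.
\end{lemma}

\begin{proof}
Let $t_j\in\{0,1,2,3\}$ be the number of true literals in clause $j$. The initial order is
\[
f_0,\ h,\ p_1,\dots,p_m,\ f_1,\ q_1,\dots,q_m,\ \ell .
\]
The constraints say that $h$ and every $p_j$ precede both $f_1$ and $q_1$, and that $q_1\prec\dots\prec q_m\prec\ell$. The tokens $h,f_1,q_j,\ell$ have the constant priorities $-1$, $1$, $2t_j$ and $\Lambda=4m+8$. Furthermore,
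\[
P(f_0\mid S)=-4\,|S\cap\{p_1,\dots,p_m\}|,\qquad P(p_j\mid S)=4-2t_j-4[f_0\in S].
\]
Because of the constraints, only flags can get above the lid.

Suppose all $t_j$ are positive. Then $h$ cannot pass $f_0$ and no $p_j$ can pass $h$, so $f_0$ never moves. A token directly above $f_1$ is the lid or some $q_j$, and passes $f_1$ profitably. Hence $f_1$ is on top in a stuck order.

Suppose some $t_j$ is zero. Then $q_j$ never passes $f_1$, so $f_1$ stays below the lid. In a stuck order, take the lowest $p_j$ with $t_j=0$. If it were above $f_0$, the token directly below it would be $f_0$, $h$, or some $p_i$ with $t_i>0$, and $p_j$ would pass that token profitably. So $p_j$ is below $f_0$, which has priority at most $-4$. A token directly above $f_0$ would have priority at least $-2$ in their comparison. Hence $f_0$ is on top.
\end{proof}

The next lemma is the heart of the paper. Seven extra tokens wait for a machine to return. If its answer is not decisive, they restore its initial order and run it again on another input.

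\begin{lemma}\label{lem:combine}
Let $G^0$ and $G^1$ be machines on the same set $G$ of $N\ge6$ tokens that differ only in the numbers $a(v)$, and let $\psi=a^1-a^0$. Suppose they return $e_0$ and $e_1$ with delay $t$. For each $e\in\{0,1\}$ there is a machine with $N+7$ tokens and lid priority $O(N^2\Lambda)$ that
\begin{itemize}
\item returns $e$ with delay $t$ if $e_0=e$, and
\item returns $e_1$ with delay $2t$ if $e_0\ne e$.
\end{itemize}
The new machine has $a(v)=a^0(v)$ for $v\in G$. All its other data depend on $a^0$ and $a^1$ only through $\psi$.
\end{lemma}

\begin{proof}
Let $P$ denote the priorities of $G^0$, and let $g=f_{1-e}$. Let $\rho(v)\in\{1,\dots,N\}$ be the \emph{rank} of $v$, its position in $\pi$. Put $M=2\Lambda+2$ and $H=MN^2$. We add drivers $z_1\prec\dots\prec z_6$ with $\varphi_0=0$ and the following data.
\begin{center}
\begin{tabular}{|c|l|l|l|}
\hline
$j$ & $\varphi_j$ & $c_j$ & $\mu_j(v,U)$ is negative exactly when\\ \hline\hline
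1 & $-H\one_g$ & $\Lambda-1$ & $v=\ell$ and $g\notin U$\\ \hline
2 & $-H\one_\ell$ & $10H$ & never\\ \hline
3 & $2H\one_g-3H\one_\ell$ & $H$ & $U\cup\{v\}$ contains $g$ but not $\ell$\\ \hline
4 & $-M\rho-H\one_\ell$ & $10H$ & never\\ \hline
5 & $-M(\rho+1)$ & $H-M(N+\frac12)$ & $\ell\in U$ and $\rho(v)+|U|<N$\\ \hline
6 & $\psi$ & $10H$ & never\\ \hline
\end{tabular}
\end{center}
In all other cases the margin is strictly positive. For even $j$ this holds because $|d_j(U)|\le5H$ and $|\varphi_j(v)|\le 2H$. For odd $j$, the last column follows from $|P|\le\Lambda<M/2$ and
\begin{align*}
\mu_1&=\Lambda-1+H[g\in U\cup\{v\}]-P,\\
\mu_3&=H-2H[g\in U\cup\{v\}]+2H[\ell\in U]+3H[v=\ell]-P,\\
\mu_5&=H[\ell\notin U]+M(\rho(v)+|U|-N)+M/2-P .
\end{align*}
On top we place a new lid $\ell'$ of constant priority $20H$, with $z_6\prec\ell'$ and $\ell\prec\ell'$. All other priorities are at most $15H$ in absolute value. The flags are those of $G$. We will use two properties of the fields.
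\begin{itemize}
\item[(F1)] In zones $2$ to $5$, the token $\ell$ has strictly the smallest priority.
\item[(F2)] In zones $4$ and $5$, for a fixed context, priority strictly decreases with rank.
\end{itemize}

Consider a sequence of legal swaps. The drivers $z_2,z_4,z_6$ never move up. Nor does $z_3$: no legal swap creates a state with $g$ above $z_3$ and $\ell$ below it. We check along the way that $z_1$ and $z_5$ never move up. Neither can do so while $\ell$ is below it.

As long as $\ell$ is in zone $0$, the swaps between tokens of $G$ form a legal sequence of $G^0$. Indeed, by (M1) and induction, at most one token of $G$ is above $\ell$, so all these swaps occur in zone $0$. If the order becomes stuck during this period, then $f_{e_0}$ is above $\ell$. Otherwise all of $G$ would be in zone $0$ and stuck, contrary to (M3).

\emph{Case $e_0=e$.} The token $g$ never gets above $\ell$, so $\ell$ stays in zone $0$. Only $f_e$ can get above $\ell'$, and this takes at least $t$ swaps. Once $f_e$ is above $\ell$, each driver and $\ell'$ can pass it profitably. So it is on top in a stuck order.

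\emph{Case $e_0\neq e$.} The driver $z_1$ passes $\ell$ only when $g$ is above $\ell$, hence after at least $t$ swaps. While $\ell$ is in zone $1$, the token $g$ cannot pass it. The fields $\varphi_0$ and $\varphi_1$ vanish on all tokens but $g$, so the swaps within $G$ are still legal for $G^0$. Thus $g$ remains the only token of $G$ above $\ell$. In particular, $z_1$ never moves up.

By (F1), no token of $G$ moves from below $\ell$ to above $\ell$ while $\ell$ is in zones $2$ to $5$. Since $z_3$ cannot pass $g$ before $\ell$, the first token that it passes is $\ell$. From then until it enters zone $6$, $\ell$ is the top token of $G$. So $\ell$ is also the first token passed by $z_5$.

After that, $z_5$ passes $v$ only if $\rho(v)\ge N-|U|$. By induction, it passes the tokens in decreasing order of rank. By (F2) there are then no swaps inside zone $5$. A token of $G$ directly above $z_5$ therefore has $\rho(v)+|U|=N$, and $z_5$ never moves up. Hence the tokens enter zone $6$ in decreasing order of rank.

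Let $\sigma$ be the order of $G$ that lists the tokens outside zone $6$ by rank, followed by zone $6$ in its current order. Initially $\sigma=\pi$, and $\sigma$ does not change when a token enters zone $6$. A swap inside zone $6$ has the same tokens of $G$ below it in $\sigma$ as in the actual order. Since $\varphi_6=\psi$, it is a legal swap of $G^1$ on $\sigma$. A token above $\ell'$ is above $\ell$ in $\sigma$. It must therefore be $f_{e_1}$, and at least $t$ swaps must have occurred in zone $6$. This proves (M1) and (M2) with delay $2t$.

For (M3), consider a stuck order. If $\ell$ were in zone $0$, then $g$ would be above it and $z_1$ could pass $g$ or $\ell$. So $z_1$ has passed $\ell$, and zones $0$ and $1$ are empty. If zone $2$ were nonempty, $z_3$ would be blocked by $g$, with $\ell$ lower in the zone. By (F1), the token directly above $\ell$ could then pass it. No constraint forbids this, as $\ell$ is the top token of $\pi$. So zones $2$ and $3$ are empty. By (F2), and since $\pi$ respects the constraints, zone $4$ is sorted by rank, so $z_5$ could pass its top token. Hence zones $4$ and $5$ are empty, and $\sigma$ is the actual order of $G$. If nothing were above $\ell'$, then $\sigma$ would be stuck for $G^1$. The flag $f_{e_1}$ would be directly below $\ell'$, which could pass it. So $f_{e_1}$ is above $\ell'$.
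\end{proof}

\begin{lemma}\label{lem:qbf}
Given a fully quantified 3-CNF formula with $k$ variables and $m$ clauses, one can construct in polynomial time a machine with $N=7k+2m+4$ tokens and $O(N\log N)$-bit numbers that returns its truth value. Moreover, for every $k\ge1$ there is such a machine with $7k+6$ tokens that returns $1$ with delay $2^k$.
\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:base} and remove the quantifiers from the inside out. For a variable $x_i$, apply Lemma~\ref{lem:combine} to the machines with $x_i=0$ and $x_i=1$, taking $e=1$ for $\exists$ and $e=0$ for $\forall$. Since $a$ is affine in the free variables, $\psi$ does not depend on the other variables. So the result is again one system in which only $a$ depends on the free variables, and does so affinely. Each step multiplies $\Lambda$ by $O(N^2)$. For the formula $\forall x_1\cdots\forall x_k\,(x_1\vee\neg x_1)$, each step doubles the delay.
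\end{proof}

Evaluating such formulas is PSPACE-complete \cite{SM73}. From now on we remove the constraints of a machine by Observation~\ref{obs:prec}.

\section{The quality of the final tree is hard to predict}\label{sec:gap}

The swaps of a machine barely affect the objective. We now let the flag $f_1$ set off the collapse of a poor local optimum.

\begin{theorem}\label{thm:gap}
Given a nonnegative similarity function of total weight $(1+o(1))n$ and a tree $T$, it is PSPACE-hard to distinguish between the following cases.
\begin{itemize}
\item Every complete run from $T$ ends with cost $O(n^{3/2})$ and revenue $(1-o(1))n^2$.
\item Every complete run from $T$ ends with cost and revenue both $(\frac12+o(1))n^2$.
\end{itemize}
Moreover, for infinitely many $n$ there are instances of the first kind on which cost and revenue stay at $(\frac12+o(1))n^2$ during the first $2^{\Omega(\sqrt n)}$ steps of every run.
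\end{theorem}

\begin{proof}
Take a machine from Lemma~\ref{lem:qbf} with $N$ tokens, where we may assume that $N$ is large. Add two anchors $o,o'$ and two \emph{legs} $v_1,\dots,v_{N^2}$ and $v'_1,\dots,v'_{N^2}$, so that $n=2N^2+N+2$. Put $v_0=f_1$, $v'_0=o'$, $\eta=n^{-5}$ and $\kappa=\eta/\Delta$. For tokens $u,v$ and $i\ge1$, let
\begin{align*}
w(o,v)=w(o',v)&=\tfrac12\big(1+\tfrac1{8n}+\kappa a(v)\big), & w(u,v)&=\kappa\,(b(u,v)+2\Delta),\\
w(v_{i-1},v_i)=w(v'_{i-1},v'_i)&=1-(i-1)\eta, & w(o,v_i)=w(o,v'_i)&=(i-1)\eta .
\end{align*}
Let $w(o,o')=1$, and let all other similarities be $0$. The largest similarity is $1$, so a cluster $\{o,o'\}$ or $\{f_1,v_1\}$ is never destroyed. The tree $T$ is the caterpillar that starts with $\{o,o'\}$, adds the tokens in the order $\pi$, and then adds $v_1,v'_1,v_2,v'_2,\dots$.

As in Lemma~\ref{lem:anchor}, the profitable interchanges among the tokens are the profitable swaps of the machine. Each leg point has weight exactly $1$ to the cluster below it, while each token has weight more than $1$. Consecutive leg points in the caterpillar have similarity $0$. Hence, as long as $f_1$ is not the top token, no other interchange is profitable. During this period the cost and the revenue are $(\frac12+o(1))n^2$. If the machine returns $0$, the period never ends.

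If the machine returns $1$, then $f_1$ eventually becomes the top token, and the interchange that forms $\{f_1,v_1\}$ becomes profitable. Until it is made, it stays profitable and is the only profitable move outside the machine. So every complete run ends in a locally optimal tree with the clusters $\{o,o'\}$ and $\{f_1,v_1\}$. We show that every such tree has cost $O(n^{3/2})$. This proves the theorem; for its last statement, use the machine with delay $2^k$.

Regard $\{o,o'\}$ as one vertex. The edges from it to the tokens and the edges along the legs form a spanning tree. Call them \emph{main} edges. The remaining edges have total weight less than $n^{-2}$. Local optimality implies $\simi(A,B)\ge\simi(A\cup B,C)$ at every node. The children of the root are joined by a main edge, so their similarity is at least $n^{-2}$. Hence the two children of every node are joined by a main edge. By counting, they are joined by exactly one, and all clusters are connected in the spanning tree. The weight between two siblings lies within $1\pm\frac1{4n}$, so it suffices to show that the depth is $O(\sqrt n)$.

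Let $S_0\subset S_1\subset\cdots$ be the clusters on the path from a vertex to the root, and let $B_i=S_i\setminus S_{i-1}$. Observation~\ref{obs:test} and the integrality of sizes give
\begin{equation}\label{eq:sizes}
|B_{i+1}|\ge
\begin{cases}
|B_i| & \text{if the main edge from $B_{i+1}$ to $S_i$ ends in $S_{i-1}$},\\
|S_{i-1}| & \text{if it ends in $B_i$}.
\end{cases}
\end{equation}
Discard the first $\lceil\sqrt n\rceil$ indices, so that $|S_{i-1}|\ge\sqrt n$. Then $\min(|B_i|,\sqrt n)$ is nondecreasing. At most $\sqrt n$ of the sets $B_i$ have size at least $\sqrt n$, and at most $N+1$ contain a token or an anchor. So it is enough to rule out three consecutive sets $B_i,B_{i+1},B_{i+2}$ that are segments of legs and have the same size $k<\sqrt n$. By \eqref{eq:sizes}, $B_{i+1}$ would have no edge to $B_i$ or $B_{i+2}$. Local optimality then gives
\begin{equation}\label{eq:three}
w(S_{i-1},B_i)\ge w(S_i,B_{i+1})\ge w(S_{i+1},B_{i+2}).
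\end{equation}

If $S_{i-1}$ does not contain the anchors, it is a path, and the three segments extend it at alternating ends. The end nearer to the anchors has the strictly heavier edge, which contradicts \eqref{eq:three}.

If $S_{i-1}$ contains the anchors, the segments alternate between the legs, and $B_{i+2}$ continues $B_i$. A segment that starts at index $j$ has weight $1+\eta\sum_{l=j}^{j+k-2}l$ to the cluster that it extends. For $k\ge2$ this strictly increases with $j$, again contradicting \eqref{eq:three}. For $k=1$, one of the three segments lies in the first leg. Follow the path from $\{o,o'\}$ to the root. It picks up the cluster $\{f_1,v_1\}$ before that segment. By \eqref{eq:sizes}, every set added after that has at least two points, a contradiction.
\end{proof}

\section{Starting from a random tree}

We now add tokens that bring a priority system into a prescribed order before they let it run.

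\begin{lemma}\label{lem:start}
Let $(G,P)$ be a priority system without constraints, let $\pi$ be an order of $G$, and let $r\ge2$. There is a system on $G\cup\{u,s\}\cup Y$, where $Y$ is a set of $r$ \emph{fillers}, whose instance \eqref{eq:anchor} has the following property. Take any tree whose two lowest blocks consist of fillers. Then every complete run from it contains a sequence of profitable swaps of $(G,P)$ that leads from $\pi$ to a stuck order, and this is the final order of $G$.
\end{lemma}

\begin{proof}
Let $\pi=(v_1,\dots,v_N)$. Give $v_i$ the rank $\rho(v_i)=i$, and give $u$ the rank $N+1$. Put $M=12\Delta$, $\beta=3MN^2$, $L=r\beta$ and $K=3L$. For a context $S$, write $k=|S\cap G|$ and $j=|S\cap Y|$. For $v\in G$ and $y\in Y$, define
\begin{align*}
P'(v\mid S)&=P(v\mid S\cap G)+3\Delta+M(k+1-\rho(v))-M(N-\rho(v))[s\in S]+K[u\in S],\\
P'(y\mid S)&=-\beta[s\in S],\\
P'(u\mid S)&=1-K(N-k)+L[s\in S],\\
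P'(s\mid S)&=4\Delta+\textstyle\sum_{v\in G\setminus S}M(N-\rho(v))-\beta j+L[u\in S].
\end{align*}
The coefficients are symmetric, so this is a priority system. It has the following properties.
\begin{itemize}
\item[(P1)] Suppose the non-fillers in $S$ are $v_1,\dots,v_k$. Then fillers have priority $0$, and tokens of rank above $k+1$ have priority below $-8\Delta$. The token of rank $k+1$ has priority in $(2\Delta,4\Delta)$ if $k<N$, and priority $1$ if $k=N$.
\item[(P2)] Tokens of $G$ always have priority above $-MN$. If $j\ge1$ and $u\notin S$, then $s$ has priority below $-MN$.
\item[(P3)] If $k<N$, then $u$ has strictly the smallest priority.
\end{itemize}
By Lemma~\ref{lem:anchor}, blocks never merge, and two blocks of fillers never swap. Among the blocks that descend from the two lowest initial blocks, call the highest one the \emph{barrier}. There is always a filler below it. We divide the run into three stages.

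\emph{Stage 1: until $u$ passes the barrier.} We claim that the non-fillers below the barrier are $v_1,\dots,v_k$ for some $k$, in this order and in different blocks. By (P1), none of these blocks is ever passed. By (P1) and (P2), a block can pass the barrier only if its unique non-filler has rank $k+1$. This proves the claim.

\emph{Stage 2: until $s$ passes $v_N$.} All non-fillers now lie in different blocks. By (P1), a block with a token of $G$ can be passed only by the block of $s$. To reach $v_N$, that block must first pass the block of $u$. By (P1) and (P2), this requires that no filler be below the two blocks. From that moment the $N$ lowest blocks are the singletons $v_1,\dots,v_N$. In the comparison with $v_N$, the token $s$ has priority $4\Delta$, fillers have $0$, and $v_N$ has more than $2\Delta$. So $s$ passes $v_N$ only as a singleton.

\emph{Stage 3: the rest of the run.} The $N+1$ lowest blocks are the singletons of $G\cup\{s\}$, and the tokens below $s$ form a proper prefix of $\pi$. This situation persists. There are no swaps below $s$, by (P1). The token $s$ has priority at least $4\Delta$, and in a comparison with $s$ a token of $G$ has less, so $s$ only moves down. By (P2) and (P3), no block of fillers and $u$ can pass the top token of $G$. Above $s$, the difference $P'(v\mid S)-P(v\mid S\cap G)$ does not depend on $v$. Hence the order of $G$ evolves from $\pi$ by profitable swaps of $(G,P)$. In a locally optimal tree, $s$ is the lowest token and this order is stuck.

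It remains to show that a complete run cannot end in an earlier stage. At its end all blocks are singletons.

Suppose it ends in Stage 1. By (P3), $u$ is above all of $G$. The token $s$ is above $u$, since otherwise its upper neighbor would pass it by (P2). Let $v$ be the token of least rank above the barrier. Directly below $v$ is a filler or a token of $G$ of higher rank. Their context contains all tokens of rank less than $\rho(v)$, and neither $s$ nor $u$. So $v$ passes that token profitably, a contradiction.

Suppose it ends in Stage 2. No filler is directly below a token of $G\cup\{u\}$, since it would be passed. So the order begins with $\pi,u,y^j,s$ or with $\pi,y^j,s,u$, where $y^j$ stands for $j\ge0$ fillers. In the first case $s$ passes its lower neighbor. In the second case $u$ passes $s$ if $j\ge1$, and $s$ passes $v_N$ if $j=0$. This is again a contradiction.
\end{proof}

\begin{theorem}\label{thm:start}
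Fix $0<\varepsilon\le\frac12$.
\begin{itemize}
\item[(i)] A quantified 3-CNF formula can be mapped in polynomial time to a similarity function with two marked points $f_0,f_1$ such that, from all but an $\varepsilon$ fraction of the HC trees, every complete run ends with $f_1$ closer to the root than $f_0$ if and only if the formula is true.
\item[(ii)] For all large $n$ there is a similarity function on $n$ points, with $O(n\log n)$-bit values, such that from all but an $\varepsilon$ fraction of the HC trees every complete run has $2^{\Omega(\varepsilon^4n)}$ steps.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:start} to a machine from Lemma~\ref{lem:qbf}. There are $n_0=N+3$ points that are not fillers. Let $C=\lceil4/\varepsilon^2\rceil$ and use enough fillers that $n\ge C^2n_0$. A uniformly random HC tree is obtained by inserting the points one at a time: when $i$ points are present, the next one becomes the sibling of one of the $2i-1$ nodes, chosen uniformly. Insert the fillers last. If $o$ is chosen for at least two fillers, then the two lowest blocks of the final tree consist of fillers. The probability that $o$ is not chosen for any $i$ with $i_0\le i<Ci_0$ is at most
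\[
\exp\Big(-\sum_{i_0\le i<Ci_0}\frac1{2i}\Big)\le C^{-1/2}\le\frac\varepsilon2 .
\]
Use this with $i_0=n_0$ and with $i_0=Cn_0$. Part (i) now follows from (M1) and (M3). For part (ii), take the machine with delay $2^k$, where $k$ is maximal subject to $C^2(7k+9)\le n$.
\end{proof}

Both conclusions also hold when the search post-processes the single link or the complete link tree. Choose a caterpillar to which Lemma~\ref{lem:start} applies, and number its leaves $0,\dots,n-1$ from the bottom. Replace every point by two twins whose similarity exceeds all others. For $i<j$ and a large $K$, give the four pairs between the twins of $i$ and $j$ the values $K(3n-j)$, $-K(3n+j)$, $2w(i,j)+Kj$ and $2w(i,j)+Kj$. Their maximum and their minimum decrease with $j$, so both linkage methods join the twins and then build the chosen caterpillar. Their mean is $w(i,j)$ and twins are never separated, so the runs are unchanged.

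\section{Random similarities}

A subtree that stays intact acts as a single point whose similarities are averages. A random matrix has so many subsets that these averages can be prescribed very accurately. We use this to find a hard instance inside a random one.

\begin{theorem}\label{thm:gauss}
There is a constant $c>0$ with the following property. If the similarities of $n$ points are independent standard Gaussians, then with probability $1-o(1)$ there is a tree from which every complete run has at least $2^{n^c}$ steps.
\end{theorem}

By Observation~\ref{obs:test}, the same holds for a constant similarity function perturbed by Gaussian noise of any variance. Hence no rule has polynomial smoothed complexity, measured as usual from the worst initial tree.

\begin{proof}
\emph{A robust instance.} Apply \eqref{eq:anchor} to the machine with delay $2^k$. This gives an integer instance on $N=7k+7$ points and an initial tree $T^*$. Distinct values of $\simi$ differ by at least $N^{-4}$. So a perturbation of size less than $N^{-4}/2$ preserves the sign of every nonzero gain. By Lemma~\ref{lem:anchor}, a complete run of the perturbed instance is a sequence of legal swaps that ends in a stuck order. After an affine change we obtain, for large $N$, a function $w^*$ with values in $[2,3]$ and the following property: for every $w'$ within $\delta=2^{-N^2}$ of $w^*$, all complete runs from $T^*$ have at least $2^k$ steps.

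\emph{A planted model.} Put
\[
m=N^3,\qquad L=Nm,\qquad \lambda=\ln L,\qquad \alpha=8\sqrt{\lambda/m},\qquad \beta=4\sqrt{\lambda/L}.
\]
We take $k$ maximal subject to $L^{C_0+3}\le n$, for a constant $C_0$ fixed below. Thus $k=n^{\Omega(1)}$. Define targets $\tau_{ij}=\beta w^*(i,j)$ for $i<j\le N$, $\tau_{ij}=2\beta$ for $N<i<j\le2N$, and $\tau_{ij}=\beta$ for $i\le N<j\le 2N$.

Fix $2L$ disjoint pools of $q=\lfloor n/2L\rfloor$ points, and assign $m$ pools to each index $i\le 2N$. Select one random point from each pool. The points selected for index $i$ form the \emph{group} $V_i$. In the planted model, the similarities inside a group have mean $\alpha$ instead of $0$. For $i<j$, the value $\simi(V_i,V_j)$ is uniform in $[\tau_{ij}-\beta\delta,\tau_{ij}+\beta\delta]$, and the similarities between the two groups are standard Gaussians conditioned on this average. Everything else is unchanged.

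We show by the standard second moment method that the planted model is within total variation distance $o(1)$ of the original one. In the original model, $\xi_{ij}=m\simi(V_i,V_j)$ is a standard Gaussian, whose density we denote by $\phi$. In the planted model it is uniform on an interval of length at least $\delta$ inside $[0,\theta]$, where $\theta=4m\beta$ and $\theta^2=256\lambda N^2$. Let $g_{ij}$ be the ratio of this uniform density to $\phi$. For a fixed selection $\omega$, the likelihood ratio is
\[
R_\omega=\prod_{e\text{ inside a group}}e^{\alpha w(e)-\alpha^2/2}\ \prod_{i<j}g_{ij}(\xi_{ij}).
\]
Let two selections $\omega,\omega'$ share $t_i$ points in group $i$. Then $\xi_{ij}$ and $\xi'_{ij}$ have correlation $r=t_it_j/m^2$. If $r<1$, then $r\le1-1/m$, and the formula for the bivariate normal density gives
\[
\mathbb E\,g_{ij}(\xi_{ij})g_{ij}(\xi'_{ij})\le\max_{x,y\in[0,\theta]}\frac{1}{\sqrt{1-r^2}}\exp\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}\le m^re^{r\theta^2}.
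\]
If $r=1$, this expectation is at most $\max g_{ij}\le3e^{\theta^2/2}/\delta$. In both cases it is at most $e^{r\Gamma}$, where $\Gamma=\theta^2+\ln(3m/\delta)=O(\lambda N^2)$. Different groups and different pairs of groups involve disjoint sets of similarities. Therefore
\[
\ln\mathbb E\,R_\omega R_{\omega'}\le\alpha^2\sum_i\binom{t_i}{2}+\Gamma\sum_{i<j}\frac{t_it_j}{m^2}\le\Big(\frac{\alpha^2m}2+\frac{2N\Gamma}{m}\Big)\sum_it_i\le C_0\lambda\sum_it_i
\]
for an absolute constant $C_0$. Two random selections agree in each pool independently with probability $1/q$. So the average $R$ of all $R_\omega$ satisfies $\mathbb E R^2\le(1+L^{C_0}/q)^{2L}=1+o(1)$, and hence $\mathbb E|R-1|=o(1)$. It now suffices to prove the theorem in the planted model.

\emph{Typical properties.} Fix the selection. Let $X_1=V_1\cup\dots\cup V_N$, let $X_2$ be the union of the other groups, and let $X=X_1\cup X_2$. Put $h=(\ln n)/\sqrt L$. Run average link on the points outside $X$ until no two clusters have similarity at least $h$, and let $\mathcal C$ be the resulting partition. With probability $1-o(1)$ the following hold.
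\begin{itemize}
\item[(a)] $\simi(A,B)>\alpha/2$ for every partition of a group into nonempty sets $A$ and $B$.
\item[(b)] $\simi(\{x\},V_j)<\alpha/2$ for every $j$ and every $x\in X\setminus V_j$.
\item[(c)] $\simi(\{x\},X)<h$ for every $x\notin X$.
\item[(d)] $\simi(C,X_i)<\beta/2$ for every $C\in\mathcal C$ and $i=1,2$.
\end{itemize}
For (a), a partition with $|A|=t\le m/2$ fails with probability at most $e^{-\alpha^2tm/16}=L^{-4t}$, and there are at most $2Nm^t$ of them. For (b), let $x\in V_i$. Then $\simi(\{x\},V_j)$ is the sum of $\simi(V_i,V_j)\le4\beta\le\alpha/8$ and a centered Gaussian of variance at most $1/m$. So each of the at most $4NL$ conditions fails with probability at most $L^{-4}$. For (c), each condition fails with probability at most $e^{-\ln^2n}$.

For (d), call a set small if it has fewer than $\ln n$ points. Since $h\ln n\to0$, two disjoint nonempty small sets outside $X$ have similarity at least $h$ with probability at least $1/3$. The probability that some $L$ disjoint small sets have all their pairwise similarities below $h$ is therefore at most $(n+1)^{L\ln n}(2/3)^{\binom L2}=o(1)$. So we may assume that $\mathcal C$ has fewer than $L$ small clusters. The similarities between $X$ and the other points are independent of $\mathcal C$, and the condition for $C$ and $X_i$ fails with probability at most $e^{-\beta^2L|C|/8}=L^{-2|C|}$. These probabilities sum to at most $2/L+2nL^{-2\ln n}=o(1)$.

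\emph{The initial tree.} On each group take its average link tree. Combine the groups of $X_1$ according to $T^*$, combine those of $X_2$ arbitrarily, and join $X_1$ with $X_2$. Finally, add $X$ to $\mathcal C$ and let average link finish the tree.

We claim that a run only rearranges whole groups inside $X_1$ or inside $X_2$. Suppose this has been true so far, and consider a node with children $A,B$ and sibling $C$. No interchange at it is profitable in the following cases.
\begin{itemize}
\item The node lies strictly inside a group, or is not contained in $X$. The argument for Fact~\ref{fact:AL} applies. By (c), this includes the merges that were made before $X$ was added.
\item The node is a group. Then $C$ is a union of groups, and we use (a) and (b).
\item The node is $X_1$ or $X_2$. Then $\simi(A,B)\ge(2-\delta)\beta$, whereas $\simi(A,C)$ and $\simi(B,C)$ are at most $(1+\delta)\beta$.
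\item The node is $X$. Then $\simi(A,B)\ge(1-\delta)\beta$, the set $C$ is a union of clusters of $\mathcal C$, and we use (d).
\end{itemize}
This proves the claim. The groups have equal sizes, so the moves of a complete run inside $X_1$ form a complete run from $T^*$ for $w'(i,j)=\simi(V_i,V_j)/\beta$. This function is within $\delta$ of $w^*$, so the run has at least $2^k$ steps.
\end{proof}

\section{Unweighted similarities}

For $0,1$ similarities the revenue is an integer between $0$ and $n^3/2$, which bounds the length of every run. This bound has the right order of magnitude.

\begin{theorem}\label{thm:cubic}
For all large $n$ there are a $0,1$ similarity function on $n$ points and a tree from which every complete run has $\Omega(n^3)$ steps.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/30\rfloor$. Take $m$ red tokens followed by $m$ blue tokens, all of priority $0$. We add $3m$ drivers, without constraints, that force the colors to trade places $m-1$ times. Let $X_t$ be the set of red tokens for even $t$ and the set of blue tokens for odd $t$. Let $x_t$ be the initially lowest token of $X_t$. The fields are
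\[
\varphi_{3t}=3\cdot\one_{X_t}+\one_{x_{t+1}}-3t,\qquad \varphi_{3t+1}=\one_{X_t}-3t,\qquad \varphi_{3t+2}=-\one_{X_t}-3t .
\]
For $0\le t<m$, the drivers $z_{3t+1},z_{3t+2},z_{3t+3}$ have $c_j=1-3t$. Their differences are
\[
d_{3t+1}=2\cdot\one_{X_t}+\one_{x_{t+1}},\qquad d_{3t+2}=2\cdot\one_{X_t},\qquad d_{3t+3}=2\cdot\one_{X_t}-\one_{x_t}.
\]

Consider a sequence of profitable swaps, for as long as the drivers keep their order. Tokens of the same color never swap, because each field is constant on a color apart from a bonus for its lowest token. The margins $\mu_{3t+2}$ and $\mu_{3t+3}$ are positive, and
\[
\mu_{3t+1}(v,U)=1+2|U\cap X_t|+[x_{t+1}\in U]-[v\in X_t]\ \ge\ 0 .
\]
So no driver moves up. Moreover, $z_{3t+1}$ passes its first token of $X_t$ only after passing $x_{t+1}$, and hence all of $X_{t+1}$. Call this moment $\tau_t$.

The drivers do keep their order. For the three drivers with the same $t$, this follows from $d_{3t+1}\ge d_{3t+2}\ge d_{3t+3}$. If $z_{3t+3}$ and $z_{3t+4}$ are neighbors and $U$ is the set of colored tokens above them, the priority of the upper one exceeds that of the lower one by at most $-1+2|U\cap X_{t+1}|-2|U\cap X_t|$. This is negative, since $U\cap X_{t+1}\ne\emptyset$ implies $X_t\subseteq U$.

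In a stuck order all drivers are at the bottom. Otherwise, the top token of the lowest nonempty zone blocks a driver. This must be some $z_{3t+1}$, blocked by a token of $X_t$, with $x_{t+1}$ lower in the same zone. Then zone $3t$ is not sorted by its field, a contradiction. Consequently all the moments $\tau_0<\tau_1<\dots<\tau_{m-1}$ occur. At time $\tau_t$, all of $X_t$ is below all of $X_{t+1}$. So at least $(m-1)m^2$ swaps are needed to reach a stuck order.

It remains to realize this system by a graph. It has $5m$ tokens, with $b(u,v)\in\{-2,-1,0\}$ and $|a(v)|\le3m$. Represent each token by two adjacent vertices, and let the remaining $n-10m\ge20m$ vertices form a clique $O$. Put $b(u,v)+2$ edges between the tokens $u$ and $v$. Put $\lceil\frac32|O|\rceil+3m+a(v)\le2|O|$ edges between $O$ and $v$. Start from any tree on $O$ and attach the pairs one by one in the initial order.

The children of a node inside $O$ or of a pair have similarity $1$, so no interchange there is profitable. For a set $S$ of tokens, $\simi(O\cup S,v)\ge\frac12$, while two tokens have similarity at most $\frac12$. So two tokens are never merged. Finally, $w(O\cup S,v)$ is the priority of $v$ in the context $S$ plus a term that does not depend on $v$. Hence the profitable interchanges are exactly the profitable swaps.
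\end{proof}

\section{Concluding Remarks}

A locally optimal hierarchy is easy to construct, but the one that the interchange search reaches is PSPACE-hard to predict, as is its approximate quality. Our exponential bounds use similarities with polynomially many bits. This is unavoidable, since integer similarities in $[0,W]$ allow only $O(n^3W)$ steps. We leave the following questions open.

\begin{itemize}
\item Theorem~\ref{thm:start} has a random start and designed data. Theorem~\ref{thm:gauss} has random data and a designed start, and its constant $c$ is small. Does the search converge in polynomial time when the data and the start are both random?
\item Given a tree $T$, can one efficiently find a locally optimal tree of revenue at least $\rev(T)$, not necessarily reachable from $T$? This problem is in PLS, and our results do not determine its complexity.
\item Since local optima are $\frac13$-approximate, the final revenue can be estimated within a factor $3$. Theorem~\ref{thm:gap} shows that any constant factor below $2$ is PSPACE-hard. Where is the threshold?
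\end{itemize}

\end{document}
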